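\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,listings}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\nint}{nint}
\title{64-bit integer division using floating-point arithmetic, without a correction step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor that lacks an integer divider can estimate quotients in its floating-point unit. For operands wider than the significand, the usual methods end by multiplying the last estimate by the divisor, testing the remainder, and correcting the quotient. The 64-bit algorithm of Monniaux and Pain does so, and also has two special cases.

We show that neither the correction nor the special cases are needed. With the same floating-point instructions, we compute every 64-bit quotient using one integer multiplication instead of two, no comparison, and no out-of-range conversion. More generally, given a correctly rounded reciprocal, suitable conversions and enough exponent range, $\lceil (w+2)/(p-2)\rceil$ partial quotients of precision $p$ give the exact quotient of $w$-bit integers, for all $w\ge p\ge 8$. In particular, single precision without fused multiply-add suffices for 64-bit division. Among methods that add up floating-point partial quotients, our number of terms is optimal for the usual formats. The proofs are not machine-checked.
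\end{abstract}

\section{Introduction}
Many graphics processors and vector units, and some VLIW processors such as the Kalray KV3, have fast floating-point arithmetic but no full integer divider. One may then divide $a$ by $b$ by multiplying $a$ by an approximation of $1/b$. Straight-line code is preferable: it can be vectorized or scheduled with other work, and its control flow reveals nothing about the operands.

Monniaux and Pain~\cite{MP} gave such code for 32- and 64-bit operands, proved it correct in Coq, and added it to the CompCert compiler. A 64-bit quotient does not fit in a double-precision significand, so they add two \emph{partial quotients}. Each is followed by an integer multiplication that yields a remainder. The second remainder serves to decide whether the sum must be decremented; we call this the \emph{correction step}. Their main computation may overflow if $b=1$ or $b\ge2^{63}$. The answer for these divisors is therefore computed separately, and branches are needed if out-of-range conversions trap.

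A correction step may seem unavoidable, since $a/b$ can lie within about $2^{-64}$ of an integer without being one. Suppose, however, that the first partial quotient is rounded to the \emph{nearest} integer, leaving a signed remainder $r$. If $b$ is small, then so is $r$, and floating-point arithmetic is precise enough to find $\lfloor r/b\rfloor$. If $b$ is large, then $|r|$ is at most a little over $b/2$, so $\lfloor r/b\rfloor$ depends only on the sign of $r$, which rounding preserves. A single formula covers both situations. As for the overflows, they disappear if the first partial quotient is computed from a suitably \emph{coarser} dividend.

This leads to three results.
\begin{itemize}
\item Under the hardware assumptions of~\cite{MP}, a 64-bit quotient can be computed with one integer multiplication, no comparison or conditional move, and no additional floating-point operation. All conversions are in range, and the hardware reciprocal may be wrong by one unit in the last place (Theorem~\ref{th:double}).
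\item For word size $w$ and precision $p$ with $w\ge p\ge8$, and the operations listed in Section~\ref{sec:general}, $k$ partial quotients and $k-1$ integer multiplications suffice whenever $k(p-2)\ge w+2$ (Theorem~\ref{th:general}). Two multiplications, as in~\cite{MP}, thus allow 64-bit division with neither double precision nor fused multiply-add.
\item Any method that returns a sum of $k$ partial quotients of precision $p$, corrected by at most~$1$, must have $k(p+1)\ge w-2$ (Theorem~\ref{th:lower}).
\end{itemize}
Unlike~\cite{MP}, we give conventional proofs, and we count operations instead of measuring running times.

\section{Division Algorithms}
The operands are integers $0\le a<2^w$ and $1\le b<2^w$.%
\footnote{Signed division reduces to this case by taking absolute values, as in~\cite{MP}.}
Integer operations are modulo $2^w$, signed words are in two's complement, and their right shift is arithmetic. We call an execution \emph{safe} if no floating-point operation overflows, underflows or returns an infinity or NaN, and every conversion to an integer has its result in the target range.

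In Sections~\ref{sec:32} and~\ref{sec:64} we use the floating-point operations of~\cite{MP}: binary64 multiplication and fused multiply-add (\lstinline|fma|), conversions between formats, and a binary32 reciprocal \lstinline|recip|. All but the last round to nearest, with any rule for ties. We write \lstinline|round_u| and \lstinline|round_s| for conversion to the nearest unsigned and signed 64-bit integer. Of the reciprocal we require only that
\begin{equation}\label{eq:recip}
|x\cdot\mathtt{recip}(x)-1|\le2^{-23}\qquad\text{for all binary32 numbers }x\in[1,2^{64}].
\end{equation}

\subsection{32-bit Division}\label{sec:32}
Algorithm~\ref{alg:32} refines the reciprocal by one Newton--Raphson step, in which the constant $1$ is replaced by $1+10\cdot2^{-48}$. The result $y$ is then slightly above $1/b$, and $\lfloor ay\rfloor$ is the quotient. To obtain this floor, we subtract slightly less than $1/2$ and round to nearest.

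Biasing a Newton--Raphson step in this way is an idea from the IA-64 algorithms~\cite{Cornea,Intel}, and we claim no novelty for the 32-bit case. We include it because it is the second half of the 64-bit algorithm.

\begin{algorithm}[ht]
\caption{32-bit unsigned division}\label{alg:32}
\begin{lstlisting}
uint32_t div32(uint32_t a, uint32_t b) {
  double bd = (double) b;
  double y0 = (double) recip((float) b);
  double e  = fma(-bd, y0, 1.0 + 10*0x1p-48);
  double y  = fma(e, y0, y0);
  double t  = fma((double) a, y, -0.5 + 0x1p-52);
  return (uint32_t) round_s(t);
}
\end{lstlisting}
\end{algorithm}

\subsection{64-bit Division}\label{sec:64}
Algorithm~\ref{alg:64} has two steps:
\begin{enumerate}
\item clear the low 43 bits of $a$ to get $a'$, round $a'y_0+2^{-23}$ to an integer $q_1$, and compute $r=a-bq_1$;
\item compute $\lfloor r/b\rfloor$ as in Algorithm~\ref{alg:32}, complementing the bits of the argument and of the result if $r<0$.
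\end{enumerate}

\begin{algorithm}[ht]
\caption{64-bit unsigned division, rounding to nearest only}\label{alg:64}
\begin{lstlisting}
uint64_t div64(uint64_t a, uint64_t b) {
  double bd = (double) b;
  double y0 = (double) recip((float) bd);
  double e  = fma(-bd, y0, 1.0 + 10*0x1p-48);
  double y  = fma(e, y0, y0);
  double ad = (double) (a & ~((1ULL << 43) - 1));
  uint64_t q1 = round_u(fma(ad, y0, 0x1p-23));
  int64_t r = a - b*q1;
  int64_t s = r >> 63;
  int64_t n = r ^ s;
  double t  = fma((double) n, y, -0.5 + 0x1p-52);
  return q1 + (round_s(t) ^ s);
}
\end{lstlisting}
\end{algorithm}

The mask replaces both special cases of~\cite{MP}.
\begin{itemize}
\item For $b=1$, it keeps $q_1$ below $2^{64}$.
\item For $b=2^{64}-1$, the remainder fits in a signed word only if $q_1$ changes from $0$ to $1$ at $a=2^{63}-1$ or $a=2^{63}$. Converting $a$ to the nearest double blurs this threshold. In contrast, $a'$ jumps by $2^{43}$ exactly at $a=2^{63}$. The addend $2^{-23}$ makes this jump carry the estimate across $1/2$, whatever the error on $y_0$.
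\end{itemize}

If there is a conversion \lstinline|floor_s| to signed integers that rounds downward, the second step can be shortened: Algorithm~\ref{alg:floor} takes the floor of $(r+\frac12)y$. Its Newton--Raphson constant is chosen to center the error on $y$.%
\footnote{We shall see that $t$ is never an integer and has the sign of $r+\frac12$. Its floor is therefore also the sum of its truncation (the C cast) and of $r$ shifted right by $w-1$ bits. The same holds for the last step of Algorithm~\ref{alg:general}.\label{fn:trunc}}

\begin{algorithm}[ht]
\caption{64-bit unsigned division with a downward conversion}\label{alg:floor}
\begin{lstlisting}
uint64_t div64(uint64_t a, uint64_t b) {
  double bd = (double) b;
  double y0 = (double) recip((float) bd);
  double e  = fma(-bd, y0, 1.0 + 5*0x1p-48);
  double y  = fma(e, y0, y0);
  double ad = (double) (a & ~((1ULL << 43) - 1));
  uint64_t q1 = round_u(fma(ad, y0, 0x1p-23));
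  int64_t r = a - b*q1;
  double t  = fma((double) r, y, 0.5*y);
  return q1 + floor_s(t);
}
\end{lstlisting}
\end{algorithm}

\begin{theorem}\label{th:double}
Assume the operations above, with a reciprocal satisfying~\eqref{eq:recip}. For all $0\le a<2^w$ and $1\le b<2^w$, Algorithm~\ref{alg:32} ($w=32$) and Algorithms~\ref{alg:64} and~\ref{alg:floor} ($w=64$) execute safely and return $\lfloor a/b\rfloor$.
\end{theorem}

\subsection{Other Widths and Precisions}\label{sec:general}
Consider now a single binary format with $p$-bit significands, whose normal range contains $[2^{-w-1},2^w]$. Let $\RN$ denote rounding to the nearest number of this format and $\nint$ rounding to the nearest integer, both with ties to even. We assume that addition, multiplication, reciprocal and conversion from $w$-bit integers are rounded by $\RN$. We also assume conversions to $w$-bit integers by $\nint$ and by the floor function. No fused multiply-add is used.

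In Algorithm~\ref{alg:general}, the dividend is coarsened by keeping the upper $p$ bits of the word and setting the lowest of them to $1$, an operation known as von Neumann rounding. The loop has a fixed length and is meant to be unrolled.

\begin{algorithm}[ht]
\caption{$w$-bit unsigned division with $k$ partial quotients of precision $p$}\label{alg:general}
\begin{enumerate}
\item $y=\RN(1/\RN(b))$.
\item $a'=2J\lfloor a/(2J)\rfloor+J$, where $J=2^{w-p}$ (one AND and one OR).
\item $t_1=\RN(a'y)$, \ $q_1=\nint(t_1)$, \ $r_1=a-bq_1$.
\item For $i=2,\dots,k-1$:\\
$t_i=\RN(\RN(r_{i-1})\,y)$, \ $q_i=\nint(t_i)$, \ $r_i=r_{i-1}-bq_i$.
\item $t_k=\RN\bigl(\RN(\RN(r_{k-1})+\frac12)\,y\bigr)$, \ $q_k=\lfloor t_k\rfloor$.
\item Return $q_1+\dots+q_k$.
\end{enumerate}
The words $a'$ and $q_1$ are unsigned; the $r_i$ and $q_2,\dots,q_k$ are signed.
\end{algorithm}

\begin{theorem}\label{th:general}
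Let $w\ge p\ge8$ and $k(p-2)\ge w+2$, and assume the format and operations of this subsection. For all $0\le a<2^w$ and $1\le b<2^w$, Algorithm~\ref{alg:general} executes safely and returns $\lfloor a/b\rfloor$.
\end{theorem}

In binary32 ($p=24$), this gives 32-bit division with one integer multiplication and 64-bit division with two. In binary64 ($p=53$), one multiplication suffices up to $w=100$, and two up to $w=151$.

\section{Proof of Correctness}
We first reason with unbounded exponents, and return to this point in Section~\ref{sec:ieee}. If $x\ne0$ is rounded to nearest in precision $p$, giving $\hat x$, then both $\hat x/x$ and $x/\hat x$ are within $2^{-p}$ of $1$. Partial quotients and remainders are treated as mathematical integers. We prove that they fit in their words, so that the machine computes the same values. The final sum may be evaluated modulo $2^w$, since the quotient lies in $[0,2^w)$.

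Up to the end of Section~\ref{sec:proof64}, $\RN$ is rounding to binary64, $v=2^{-24}$, and $u=2^{-53}=v^2/32$. We also set $E=11.2\cdot2^{40}$.

\subsection{Biased Double-Precision Reciprocal}
Write $1+\kappa$ for the constant in the Newton--Raphson step, and $b_d=\RN(b)$. In Algorithm~\ref{alg:32} we have $b_d=b$, so all three algorithms apply \lstinline|recip| to the binary32 rounding of $b_d$.

\begin{lemma}\label{lem:recip}
We have $|by_0-1|\le3.002v$. If $\kappa=10v^2$, then $0.9v^2\le by-1\le10.1v^2$. If $\kappa=5v^2$, then $|by-1|\le5.1v^2$.
\end{lemma}
\begin{proof}
Let $z=1-b_dy_0$. By~\eqref{eq:recip}, $|z|\le(1+v)(1+2v)-1\le3.001v$, which gives the first claim. We have $e=(z+\kappa)(1+d)$ with $|d|\le u$, hence
\[
b_dy_0(1+e)=1+\kappa-z^2-\kappa z+(1-z)(z+\kappa)d .
\]
The last two terms total at most $31v^3$ in magnitude. Passing from this product to $by$ introduces two factors within $u$ of $1$, namely $b/b_d$ and the rounding of $y$. Therefore $by=1+\kappa-z^2+\theta$ with $|\theta|\le31v^3+2.01u\le0.07v^2$. We conclude using $0\le z^2\le9.01v^2$.
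\end{proof}

The last lines of Algorithm~\ref{alg:32} work for dividends far larger than $2^{32}$.

\begin{lemma}\label{lem:short}
Let $\kappa=10v^2$, and let $n$ be an integer with $0\le n\le0.501b+E$. Then $t=\RN(\RN(n)y-\frac12+2u)$ satisfies $\bigl|t-\lfloor n/b\rfloor\bigr|<\frac12$.
\end{lemma}
\begin{proof}
We have $t=(ny(1+d_1)-\frac12+2u)(1+d_2)$ with $|d_1|,|d_2|\le u$. Thus
\[
t+\tfrac12=\frac nb(1+\beta)+\eta,
\]
where $1+\beta=by(1+d_1)(1+d_2)$ and $\eta=2u-(\frac12-2u)d_2$. Here $0<\eta<3u$, and $0<\beta\le10.2v^2$ by Lemma~\ref{lem:recip}. Let $q=\lfloor n/b\rfloor$; we need $q<t+\frac12<q+1$.

If $b\le23\cdot2^{40}$, then $n\le22.8\cdot2^{40}$, and
\[
0<n\beta+b\eta<22.8\cdot10.2\cdot2^{-8}+69\cdot2^{-13}<1 .
\]
Hence $qb\le n<b(t+\frac12)<n+1\le(q+1)b$.

If $b>23\cdot2^{40}$, then $n/b<0.501+11.2/23<0.99$. Hence $q=0$ and $0<t+\frac12<1$.
\end{proof}

Taking $n=a<2^{32}$ proves that Algorithm~\ref{alg:32} returns the quotient.

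\subsection{64-bit Division Algorithms}\label{sec:proof64}
Algorithms~\ref{alg:64} and~\ref{alg:floor} have the same first step. Let $W=2^{64}$, $M=2^{43}$ and $\mu=M/W=8v$, so that $E=\frac75M$.

\begin{lemma}\label{lem:first}
The integers $q_1$ and $r=a-bq_1$ satisfy
\[
0\le q_1<W,\qquad |r+\tfrac12|\le0.501b+E,\qquad -W/2\le r<W/2 .
\]
\end{lemma}
\begin{proof}
The number $a'=M\lfloor a/M\rfloor$ has at most 21 significant bits and is converted exactly. The integer $q_1$ is nearest to $t_1=\RN(a'y_0+\mu/4)$. Both summands are nonnegative, so Lemma~\ref{lem:recip} gives
\begin{equation}\label{eq:t1}
t_1=\Bigl(\frac{a'}b+\frac\mu4\Bigr)(1+d),\qquad |d|\le3.2v=\tfrac25\mu .
\end{equation}
Thus $0<t_1\le(W-M+1)(1+\frac25\mu)<W-1$, which is the first claim. Next,
\[
r+\tfrac12=(a-a'+\tfrac12)-a'd-\tfrac14b\mu(1+d)+b(t_1-q_1).
\]
The four terms are bounded in magnitude by $M$, $\frac25M$, $0.001b$ and $b/2$. This proves the second claim. If $b\le\frac34W$, it follows that $|r+\frac12|<W/2$, which gives the third.

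Suppose that $b>\frac34W$. By~\eqref{eq:t1}, $t_1<\frac32$, so $q_1\in\{0,1\}$.
\begin{itemize}
\item If $a\ge W/2$, then $a'\ge W/2$, so $t_1>\frac12(1+\frac12\mu)(1-\frac25\mu)>\frac12$ and $q_1=1$.
\item If $a<b-W/2$, then $a'=W/2-D$, where $D$ is a positive multiple of $M$, and $b>W-D$. Therefore
\[
\frac{2a'}b\le\frac{W-2D}{W-D}\le1-\frac DW\le1-\mu .
\]
So $t_1\le\frac12(1-\frac12\mu)(1+\frac25\mu)<\frac12$ and $q_1=0$.
\end{itemize}
By contraposition, $q_1=0$ implies $0\le r=a<W/2$, and $q_1=1$ implies $-W/2\le r=a-b<W/4$.
\end{proof}

\paragraph{Rounding to nearest only}
In Algorithm~\ref{alg:64}, $n=r$ if $r\ge0$, and $n=-r-1$ otherwise. In both cases $n+\frac12=|r+\frac12|$. By Lemmas~\ref{lem:first} and~\ref{lem:short}, the last conversion returns $q=\lfloor n/b\rfloor$, which is below $2^{44}$. If $r\ge0$, then $q=\lfloor r/b\rfloor$. If $r<0$, write $n=qb+\rho$ with $0\le\rho<b$. Then $r=(-q-1)b+(b-1-\rho)$, so $\lfloor r/b\rfloor=-q-1$ is the bitwise complement of $q$. The algorithm thus returns $q_1+\lfloor r/b\rfloor=\lfloor a/b\rfloor$.

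\paragraph{Downward conversion}
The following lemma does not depend on the format, and will serve again for Algorithm~\ref{alg:general}.

\begin{lemma}\label{lem:floor}
Let $b\ge1$ and $r$ be integers, and $x=r+\frac12$. Suppose that $|x|\le\lambda b+F$ with $\lambda,F\ge0$, and that $|bt-x|\le\epsilon|x|$ with $0\le\epsilon<1$. If
\begin{equation}\label{eq:floor}
\lambda(1+\epsilon)+2\epsilon F<1,
\end{equation}
then $t$ is not an integer and $\lfloor t\rfloor=\lfloor r/b\rfloor$.
\end{lemma}
\begin{proof}
Since $\lfloor x/b\rfloor=\lfloor r/b\rfloor$, it is enough to show that the closed segment with ends $x$ and $bt$ contains no multiple of $b$. If $|x|(1+\epsilon)<b$, this segment lies in $(0,b)$ or in $(-b,0)$. Otherwise $b\le|x|(1+\epsilon)$, so $|x|\le F/(1-\lambda(1+\epsilon))$. Then $\epsilon|x|<\frac12$ by~\eqref{eq:floor}, and the segment lies in $(r,r+1)$.
\end{proof}

In Algorithm~\ref{alg:floor}, $t=\RN((\RN(r)+\frac12)y)$, and $|\RN(r)-r|\le u|r|\le2u|x|$. By Lemma~\ref{lem:recip}, the relative error of $t$ with respect to $x/b$ is at most
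\[
(1+5.1v^2)(1+2u)(1+u)-1\le5.2v^2 .
\]
By Lemma~\ref{lem:first} we may take $\lambda=0.501$, $F=E$ and $\epsilon=5.2v^2$. The left side of~\eqref{eq:floor} is then less than $0.502+0.455<1$. Hence $\lfloor t\rfloor=\lfloor r/b\rfloor$, whose magnitude is below $2^{44}$, and the result is again $\lfloor a/b\rfloor$.

\subsection{General Algorithm}
We return to the notation of Section~\ref{sec:general}, and now set $u=2^{-p}\le1/256$ and $W=2^w$. Thus $J=uW$. The hypotheses of Theorem~\ref{th:general} imply $k\ge2$.

\begin{lemma}\label{lem:y}
We have $1/W\le y\le1$ and $|by-1|\le1.51u$. Moreover, if $|s|\le b/2$, then $\nint(\RN(\RN(s)y))=0$.
\end{lemma}
\begin{proof}
The bounds on $y$ follow from the monotonicity of rounding. Write $\RN(b)=m2^j$ with $1\le m<2$. Then $|b-\RN(b)|\le u2^j$ and $|y-1/\RN(b)|\le u2^{-j-1}$, that is,
\[
|b/\RN(b)-1|\le u/m,\qquad|\RN(b)y-1|\le um/2 .
\]
As $1/m+m/2\le\frac32$ on $[1,2]$, we get $|by-1|\le\frac32u+\frac12u^2\le1.51u$.

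If $|s|\le b/2$, then $|\RN(s)|\le\RN(b)/2$, so $|\RN(s)y|<\frac12+\frac u2$. This bound is the midpoint between $\frac12$ and the next floating-point number. The rounded product thus has magnitude at most $\frac12$, and $\nint$ sends it to $0$ because ties go to even.
\end{proof}

Let $E_i=(4u)^iW$. Note that $E_i\le W/64$ for $i\ge1$.

\begin{lemma}\label{lem:rem}
For $1\le i<k$, we have $|r_i|\le\frac{32}{63}b+E_i$ and $-W/2\le r_i<W/2$.
\end{lemma}
\begin{proof}
The number $a'$ is exactly representable, $0<a'<W$, and $|a-a'|\le uW$. By Lemma~\ref{lem:y}, the relative error of $t_1$ with respect to $a'/b$ is at most $(1+1.51u)(1+u)-1\le3u$. Hence $|r_1|\le b/2+4uW$. For $2\le i<k$ there is one more rounding, and the relative error of $t_i$ with respect to $r_{i-1}/b$ is at most $4u$. Hence $|r_i|\le b/2+4u|r_{i-1}|$. The first claim follows by induction, since $\frac12+\frac1{64}\cdot\frac{32}{63}=\frac{32}{63}$.

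If $b\le\frac34W$, this gives $|r_i|\le(\frac8{21}+\frac1{64})W<W/2$. Suppose that $b>\frac34W$. Then $0<t_1\le\frac43(1+3u)<\frac32$, so $q_1\in\{0,1\}$.
\begin{itemize}
\item If $a\ge W/2$, then $a'y\ge(W/2+J)/W=\frac12+u$. This bound is representable, so $t_1>\frac12$ and $q_1=1$.
\item If $a<b-W/2$, then $a'-J=W/2-D$, where $D$ is a positive multiple of $2J$, and $b>W-D$. Hence $2a'=W-2D+2J\le W-D<b$, and $q_1=0$ by Lemma~\ref{lem:y}.
\end{itemize}
As in Lemma~\ref{lem:first}, we obtain $-W/2\le r_1<W/2$.

Now let $2\le i<k$, with $r_{i-1}$ in this range. Then $|r_{i-1}|<\frac23b$, so $|t_i|<1$, and $q_i$ is either $0$ or the sign of $r_{i-1}$. In the first case $r_i=r_{i-1}$. In the second, Lemma~\ref{lem:y} forces $|r_{i-1}|>b/2$, so $|r_i|=b-|r_{i-1}|<b/2<W/2$.
\end{proof}

For the last step, let $r=r_{k-1}$ and $x=r+\frac12$. The hypothesis $k(p-2)\ge w+2$ says precisely that $E_{k-1}\le2^{p-4}$.

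\paragraph{Small remainder: $|r|<2^{p-1}$}
Both $r$ and $x$ are representable, so $t_k=\RN(xy)$. Apply Lemma~\ref{lem:floor} with $\epsilon=3u$, $\lambda=\frac{32}{63}$ and $F=2^{p-4}+\frac12$. The left side of~\eqref{eq:floor} is $\frac{32}{63}(1+3u)+\frac38+3u<0.91$.

\paragraph{Large remainder: $|r|\ge2^{p-1}$}
Now $E_{k-1}\le|r|/8$, so $|r|\le\frac87\cdot\frac{32}{63}b<0.6b$ by Lemma~\ref{lem:rem}. Since $|\RN(r)-r|\le2u|x|$, the relative error of $t_k$ with respect to $x/b$ is at most $(1+2u)(1+u)^2(1+1.51u)-1\le6u$. Apply Lemma~\ref{lem:floor} with $\epsilon=6u$, $\lambda=0.6$ and $F=\frac12$. The left side of~\eqref{eq:floor} is less than $0.64$.

\medskip
In both cases $q_k=\lfloor r/b\rfloor$. As $a=b(q_1+\dots+q_{k-1})+r$, the algorithm returns $\lfloor a/b\rfloor$. The conversions are in range: $y\le1$ gives $0\le q_1\le a'<W$, and for $i\ge2$,
\[
|t_i|\le(1+6u)\frac{|r_{i-1}|+\frac12}b\le(1+6u)\Bigl(\frac{32}{63}+\frac12+\frac W{64}\Bigr)<\frac W4 .
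\]

\subsection{Exponent Ranges}\label{sec:ieee}
In Algorithms~\ref{alg:32}--\ref{alg:floor}, the binary32 values lie in $[2^{-65},2^{64}]$. Hence $y_0$ and $e$ are multiples of $2^{-88}$, and $y$ is a multiple of $2^{-176}$. The exact result of every binary64 operation is then a multiple of $2^{-177}$, and its magnitude is below $2^{66}$. It is therefore zero or in the normal range.

In Algorithm~\ref{alg:general}, we have $1\le\RN(b)\le W$ and $1/W\le y\le1$. Every converted remainder, and every number multiplied by $y$, is zero or has magnitude in $[\frac12,W]$. All nonzero results thus have magnitude in $[2^{-w-1},2^w]$, which is in the normal range by assumption.

This completes the proofs of Theorems~\ref{th:double} and~\ref{th:general}.

\section{Cost Evaluation}
\subsection{Operation Counts}
In the table, \emph{FP} counts floating-point operations, including conversions. \emph{Mul} counts integer multiply-subtract operations, and \emph{Other} the remaining integer operations. \emph{Depth} is the number of operations in a longest dependency chain. \emph{Fixed $b$} is the total once operations that depend only on the divisor are hoisted. Constants and casts between integer types are free. We give the algorithms of~\cite{MP} the benefit of two simplifications.%
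\footnote{We count their conditional decrement as a shift and an addition, and the test ``$b\le1$ or $b\ge2^{63}$'' as one signed comparison. As printed, their algorithms have 13 and 24 operations.}

\begin{center}
\begin{tabular}{llrrrrrr}
$w$ & Method & FP & Mul & Other & Total & Depth & Fixed $b$\\
\hline
64 & Monniaux--Pain & 12 & 2 & 8 & 22 & 14 & 14\\
 & Algorithm~\ref{alg:64} & 12 & 1 & 5 & 18 & 14 & 12\\
 & Algorithm~\ref{alg:floor} & 13 & 1 & 2 & 16 & 11 & 9\\
 & Algorithm~\ref{alg:general}, binary32 & 12 & 2 & 4 & 18 & 15 & 16\\
\hline
32 & Monniaux--Pain & 9 & 1 & 2 & 12 & 10 & 6\\
 & Algorithm~\ref{alg:32} & 9 & 0 & 0 & 9 & 7 & 3\\
 & Algorithm~\ref{alg:general}, binary32 & 9 & 1 & 3 & 13 & 11 & 11\\
\end{tabular}
\end{center}

In general, Algorithm~\ref{alg:general} takes $5k+3$ operations. Replacing a downward conversion by truncation adds two integer operations (footnote~\ref{fn:trunc}). All counts are for the quotient. If the remainder is also wanted, we need one more multiplication, whereas~\cite{MP} can reuse that of the correction step.

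\subsection{Number of Partial Quotients}
Call an integer \emph{$p$-representable} if it equals $m2^j$ for integers $|m|<2^p$ and $j\ge0$. Rounding a floating-point number of precision $p$ to an integer, in any direction, gives such an integer. The next bound holds however the partial quotients are computed. We state it for $b=2$ so that it also covers methods that treat $b=1$ separately.

\begin{theorem}\label{th:lower}
Let $g\ge0$ be an integer. Suppose that, for every $0\le a<2^w$, there are $p$-representable integers $x_1,\dots,x_k$ and an integer $|c|<2^g$ such that
\[
\lfloor a/2\rfloor\equiv x_1+\dots+x_k+c\pmod{2^w}.
\]
Then $k(p+1)\ge w-g-1$.
\end{theorem}
\begin{proof}
Let $L=p+1$, and suppose that $g+kL\le w-2$. Then $Q=\sum_{i=0}^k2^{g+iL}$ is below $2^{w-1}$, so the hypothesis applies to $a=2Q$. Let $\nu$ be the $2$-adic valuation, with $\nu(0)=\infty$, and order the terms so that $\nu(x_1)\le\dots\le\nu(x_k)$. Set $R_j=Q-c-x_1-\dots-x_j$.

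Let $0\le j\le k$, and assume that
\begin{equation}\label{eq:val}
\nu(x_i)\le g+(i-1)L\qquad\text{for }1\le i\le j .
\end{equation}
Then $|x_i|<2^p\,2^{g+(i-1)L}$ for these $i$. Modulo $2^{g+jL+1}$ we have $R_j\equiv2^{g+jL}+D$, where
\[
D=-c+\sum_{i=1}^j\bigl(2^{g+(i-1)L}-x_i\bigr).
\]
Since $1+2^p\le2^L-1$,
\[
|D|<2^g+\sum_{i=1}^j(2^L-1)\,2^{g+(i-1)L}=2^{g+jL}.
\]
So $R_j$ is not a multiple of $2^{g+jL+1}$, that is, $\nu(R_j)\le g+jL<w$.

If $j<k$, then $R_j\equiv x_{j+1}+\dots+x_k\pmod{2^w}$, which forces $\nu(x_{j+1})\le g+jL$. As~\eqref{eq:val} is vacuous for $j=0$, it holds for $j=k$ by induction. But then $\nu(R_k)<w$, whereas $R_k\equiv0\pmod{2^w}$.
\end{proof}

Even if corrections up to $\pm3$ are allowed ($g=2$), this bound matches Theorem~\ref{th:general} in the following cases.

\begin{center}
\begin{tabular}{lcccc}
$(w,p)$ & $(32,24)$ & $(64,24)$ & $(64,53)$ & $(128,53)$\\
\hline
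Necessary: $\lceil(w-3)/(p+1)\rceil$ & 2 & 3 & 2 & 3\\
Sufficient: $\lceil(w+2)/(p-2)\rceil$ & 2 & 3 & 2 & 3\\
\end{tabular}
\end{center}

Consider the methods of this form that spend one integer multiplication on a new remainder before each partial quotient after the first. Among them, Algorithms~\ref{alg:64} and~\ref{alg:floor}, and Algorithm~\ref{alg:general} in these four cases, use the fewest possible multiplications. Theorem~\ref{th:lower} is not a lower bound for arbitrary programs, which might for instance refine a reciprocal in integer arithmetic.

\section{Related Work}
The closest work is~\cite{MP}. Algorithms~\ref{alg:64} and~\ref{alg:floor} keep its outline: a first partial quotient from the single-precision reciprocal, a signed remainder, and a second partial quotient from the refined reciprocal. Its authors also suggest that a less precise hardware reciprocal could be used. What we add is the exact last step, the removal of the overflows, and the bounds for general $w$ and $p$.

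Division without correction is well known when the operands fit in the significand. The IA-64 algorithms~\cite{Cornea,Intel} achieve it for 64-bit integers with 64-bit significands. Lef\`evre~\cite{Lefevre} and Dumas, Fousse and Salvy~\cite{DFS} study when the floor of a floating-point quotient, or of a product by a rounded reciprocal, is exact. For precomputed integer reciprocals, biasing the reciprocal and offsetting the dividend are standard techniques~\cite{GM,Robison}, for which Lemire, Bartlett and Kaser~\cite{LBK} give optimal bounds. Our argument for small divisors is of this kind. We know of no earlier method that adds floating-point partial quotients and avoids the correction for operands wider than the significand.

Sums of floating-point quotient digits also occur in the AMD5K86 divider~\cite{MLK}. Deriving a correctly rounded floating-point quotient from an exact residual and an approximate reciprocal goes back to Markstein~\cite{Markstein}. The integer Newton--Raphson methods of Rodeheffer~\cite{Rodeheffer} and of M\"oller and Granlund~\cite{MG} use the upper halves of products, which we do not need, and end with conditional adjustments.

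Some vectorized 64-bit routines, such as the AVX-512 routine of the Sneller query engine, avoid overflow by using directed rounding to underestimate each partial quotient.%
\footnote{This routine is described from memory; none of our results depends on it.}
Such schemes need their final test. Indeed, for $b=2^{62}+2$, the dividends $b-1$ and $b$ have the same binary64 rounding in every mode. Partial quotients that are nonnegative underestimates, and that depend on the remainder only through this rounding, must all be zero for the first dividend. They are then all zero for the second as well.

\section{Conclusion and Perspectives}
A remainder taken with respect to a nearest partial quotient is either small or far from every nonzero multiple of the divisor. This makes the correction step unnecessary, and coarsening the dividend removes the special cases. We obtain 64-bit division with one integer multiplication in double precision, or two in single precision, in straight-line code whose conversions are always in range.

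Use in CompCert would require formal versions of Lemmas~\ref{lem:recip}--\ref{lem:first}, and the gain in running time remains to be measured. On the theoretical side, each step of Algorithm~\ref{alg:general} gains $p-2$ bits, while Theorem~\ref{th:lower} allows $p+1$. We do not know how much of this gap can be closed without making the steps more expensive.

\begin{thebibliography}{99}
\bibitem{Cornea} M.~Cornea, C.~Iordache, J.~Harrison and P.~Markstein. Integer divide and remainder operations in the IA-64 architecture. In \emph{Fourth Conference on Real Numbers and Computers}, 2000.
\bibitem{DFS} J.-G.~Dumas, L.~Fousse and B.~Salvy. Simultaneous modular reduction and Kronecker substitution for small finite fields. \emph{J. Symbolic Comput.}, 46(7), 2011. arXiv:0809.0063.
\bibitem{GM} T.~Granlund and P.~L.~Montgomery. Division by invariant integers using multiplication. In \emph{PLDI}, pages 61--72, 1994.
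\bibitem{Intel} Intel. \emph{Divide, Square Root and Remainder Algorithms for the IA-64 Architecture}. Application note 248725-002, 2000.
\bibitem{Lefevre} V.~Lef\`evre. The Euclidean division implemented with a floating-point division and a floor. INRIA research report, 2005.
\bibitem{LBK} D.~Lemire, C.~Bartlett and O.~Kaser. Integer division by constants: optimal bounds. \emph{Heliyon}, 7(6), 2021. arXiv:2012.12369.
\bibitem{Markstein} P.~W.~Markstein. Computation of elementary functions on the IBM RISC System/6000 processor. \emph{IBM J. Res. Dev.}, 34(1), 1990.
\bibitem{MG} N.~M\"oller and T.~Granlund. Improved division by invariant integers. \emph{IEEE Trans. Comput.}, 60(2), 2011.
\bibitem{MP} D.~Monniaux and A.~Pain. Formally verified 32- and 64-bit integer division using double-precision floating-point arithmetic. arXiv:2207.08420, 2022.
\bibitem{MLK} J~S.~Moore, T.~W.~Lynch and M.~Kaufmann. A mechanically checked proof of the AMD5K86 floating-point division program. \emph{IEEE Trans. Comput.}, 47(9), 1998.
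\bibitem{Robison} A.~D.~Robison. $N$-bit unsigned division via $N$-bit multiply-add. In \emph{ARITH}, pages 131--139, 2005.
\bibitem{Rodeheffer} T.~L.~Rodeheffer. Software integer division. Microsoft Research report MSR-TR-2008-141, 2008.
\end{thebibliography}
\end{document}
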